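# Sharp Throughput Asymptotics of Rateless Codes over Markov Broadcast Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter uses an ideal rateless code with block size $K$ to serve $n$ receivers, whose erasure channels are independent copies of an ergodic finite-state Markov channel. Yang and Shroff found the limiting throughput when $K/\log n\to c$. For $c>0$, their result fixes the steady-state mean time per block up to $o(K)$ slots. We determine this time up to $o(1)$ slots. Our first formula covers every such channel when $c$ is finite and exceeds a channel constant, which is zero unless erasure bursts have bounded length. Our second covers *regular* channels, which include all Markov and hidden Markov channels whose conditional erasure probabilities lie strictly between 0 and 1. Its error is $O(K^{-1/2}\log^{3/2}K)$ slots as $K\to\infty$, uniformly over all $n\ge1$.

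## I. Introduction

We consider a transmitter that broadcasts packets to $n$ receivers over erasure channels. The channels are independent and identically distributed across receivers, and each has Markov memory in time. A fraction $\gamma$ of the transmissions reaches a given receiver.

A rateless code turns a block of $K$ packets into an unlimited stream of coded packets. In the usual idealization, any $K$ of these allow decoding. The next block starts once every receiver has decoded, so the throughput $\eta(n,K)$ is set by the slowest receiver. A larger $K$ reduces this loss at the price of delay, storage and computation.

Yang and Shroff [1, Theorem 1] showed that, if $K/\log n\to c$, the throughput tends to
$$\mathcal R(c)=\sup\{\beta:\ c\ge\beta/\Lambda(\beta),\ 0\le\beta<\gamma\},$$
where $\Lambda$ is the large deviation rate function of the channel. Their theorem has no rate of convergence, and for $c=0$ or $c=\infty$ it gives only an endpoint value. It therefore answers only to first order their question of which $K$ supports a target rate.

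We compute the mean block time $K/\eta(n,K)$ with an error that tends to zero. Three effects appear at this precision: the prefactor of the large deviation estimate, the rounding of time to whole slots, and the channel state that one block leaves to the next. The last effect makes the receivers' decoding times dependent in steady state, because the end of a block is chosen by all the channels together.

### A. Related Work

The closest work is [1], which also bounds the throughput from below for two-state channels at finite $n$ and $K$. For two-state channels, Swapna, Eryilmaz and Shroff [2] found the threshold $K=\Theta(\log n)$ and gave extreme value approximations of the delay above it. For memoryless channels, Xie and Weber [3] give exact series, bounds, and asymptotics with either $n$ or $K$ fixed, extending results such as those of [4]. Also in the memoryless case, the Alfers–Dinges inequalities, as proved by Serov and Zubkov [5], locate every binomial quantile to within one packet. None of these works identifies the constant term of the steady-state block time for a channel with memory.

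Several ingredients of our analysis are classical. Durrett [6] studied maxima of exponentially many independent random walks, where a logarithmic correction arises. Mikosch and Yslas [7] prove Gumbel limits for maxima of independent walks. Periodic terms in the mean maximum of geometric variables appear in [8]. For memoryless channels, our Theorem 1 is a calculation of this known kind.

Saddlepoint estimates for finite Markov chains go back to Miller [9] and Höglund [10]; see [11] for two states. We handle a saddlepoint that tends to zero as Gardy [12] does for powers of a scalar function. Our correction $B$ is Barndorff-Nielsen's modified signed root [13], rewritten as a shift in time. To our knowledge, the steady-state analysis and the formula that is uniform in $n$ are new.

### B. Key Contributions

- For every ergodic finite-state channel and $K/\log n\to c\in(c_*,\infty)$, we find $K/\eta(n,K)$ with error $O(K^{-1}\log^2K)$. Here $c_*=0$ whenever arbitrarily long erasure bursts are possible. (Theorem 1)
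- For regular channels and large $n$, we place the smallest block size that achieves a target throughput in an explicit interval of bounded length. (Corollary 1.2)
- For regular channels and large $K$, we give one formula for $K/\eta(n,K)$ whose error vanishes uniformly over all $n\ge1$. The state inherited from the previous block contributes $-\kappa/n$ slots, with $\kappa$ explicit. (Theorem 2)

Section II sets up the model. Sections III and IV state the two theorems and derive their corollaries. Section V works out examples, Section VI contains the proofs, and Section VII concludes.

## II. System Model

Receiver $i$ has a channel state $Y_{ij}$ in slot $j$, taking values in a finite set $\mathcal S$. The $n$ state processes evolve as independent Markov chains with a common irreducible, aperiodic transition matrix $\Pi$ and stationary law $\mu$. The packet of slot $j$ is received if $X_{ij}=f(Y_{ij})$ equals 1, where $f:\mathcal S\to\{0,1\}$ is not constant. We write $\mu(f)=\sum_s\mu(s)f(s)$, and similarly for other vectors, so that $\gamma=\mu(f)$.

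The order-$l$ model of [1] is the case in which the state lists the last $l$ values of $X_{ij}$. Hidden Markov channels are included by making $X_{ij}$ part of the state.

**Definition 1 (Decoding times).** Let
$$T_i=\min\Big\{t:\sum_{j=1}^tX_{ij}\ge K\Big\},\qquad T=\max_{1\le i\le n}T_i .$$
The initial state of the block is $\mathcal E=(Y_{10},\dots,Y_{n0})$. That of the next block is $(Y_{1T},\dots,Y_{nT})$.

**Definition 2 (Throughput).** The initial states of successive blocks form a finite Markov chain. As in [1], the long-run number of packets delivered per slot is
$$\eta(n,K)=K/\mathbb E[T],\tag{1}$$
where $\mathcal E$ has a stationary law of that chain. If there are several stationary laws, our results hold for each of them.

**Definition 3 (Span).** The span $d$ is the largest positive integer for which there are $b\in\mathbb Z$ and $\phi:\mathcal S\to\mathbb Z$ with
$$f(y)\equiv b+\phi(y)-\phi(s)\pmod d\quad\text{whenever }\Pi(s,y)>0.\tag{2}$$
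We fix such $b$ and $\phi$. A span above 1 reflects a rigid constraint, such as erasures that always come in pairs.

**Definition 4 (Regular channel).** For $x\in\{0,1\}$, let $P_x(s,y)=\Pi(s,y)\mathbf 1\{f(y)=x\}$. The channel is *regular* if some power $P_0^m$, $m\ge1$, is nonzero and each of its columns is either zero or strictly positive.

In words, a long erasure burst can start from any state, and the states in which it can end do not depend on where it started. An order-$l$ channel is regular if an erasure is possible after every history, since $P_0^l$ then has one positive column and no other nonzero entries. A hidden Markov channel is regular if its hidden chain is irreducible and aperiodic and every hidden state has erasure probability in $(0,1)$.

## III. Asymptotic Throughput

Let $\rho$ be the Perron eigenvalue of $\Pi_\theta=P_0+e^\theta P_1$, and set
$$\psi(\theta)=\log\rho,\qquad \Lambda(\beta)=\sup_\theta\{\theta\beta-\psi(\theta)\}.$$
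Let $h_\theta$ and $\ell_\theta$ be the right and left Perron eigenvectors, normalized by $\mu(h_\theta)=\ell_\theta(h_\theta)=1$.

Lemma 1 below shows that $d<\infty$ and $\psi''>0$. Hence $1/\psi'$ maps $\mathbb R$ bijectively onto an interval $(a_-,a_+)$ containing $1/\gamma$. To each $a$ in this interval, viewed as a number of slots per packet, we attach $\theta$, $\lambda$ and $J(a)$ by
$$\psi'(\theta)=1/a,\qquad \lambda=-\psi(\theta),\qquad J(a)=a\Lambda(1/a)=\theta+\lambda a.\tag{3}$$
Differentiation gives
$$J'(a)=\lambda,\qquad J''(a)=\frac1{a^3\psi''(\theta)}.\tag{4}$$
Thus $J$ is strictly convex, with minimum $J(1/\gamma)=0$.

Put $c_*=1/\lim_{a\uparrow a_+}J(a)$. If arbitrarily long erasure bursts are possible, then $\psi$ is bounded below, so $a_+=\infty$ and $c_*=0$.

**Theorem 1.** *Consider any channel of Section II, and let $n\to\infty$ with $K/\log n\to c\in(c_*,\infty)$. Let $a>1/\gamma$ solve $KJ(a)=\log n$, that is, $a=1/\mathcal R(K/\log n)$. With $\theta$ and $\lambda$ as in (3), define*
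$$x_n=Ka-\frac1{2\lambda}\log\big(2\pi Ka\,\psi''(\theta)\big),$$
$$\chi(k)=d\sum_{j\ge1}e^{-\lambda j}\sum_{s,y}\mu(s)h_\theta(s)\ell_\theta(y)f(y)\,\mathbf 1\{\phi(y)-\phi(s)\equiv k-bj \ (\mathrm{mod}\ d)\}.$$
*Then*
$$\frac K{\eta(n,K)}=\sum_{t\ge0}\Big[1-\exp\big(-\chi(K-bt)\,e^{-\lambda(t-x_n)}\big)\Big]+O\Big(\frac{\log^2K}K\Big).\tag{5}$$
*In particular,*
$$\eta(n,K)=\mathcal R\Big(\frac K{\log n}\Big)+\frac{\log\log n}{2\lambda a^2K}+O\Big(\frac1K\Big).\tag{6}$$

*Proof:* Given in Section VI-A. ∎

Equation (6) contains the limit of [1] in this range. It also shows that the throughput eventually exceeds $\mathcal R(K/\log n)$, by an amount of exact order $\log\log n/\log n$. When $d=1$, as it is for every regular channel, the sum in (5) can be evaluated.

**Corollary 1.1.** *In Theorem 1, suppose that $d=1$, and let*
$$y_n=x_n+\frac1\lambda\log\frac{\ell_\theta(f)}{e^\lambda-1},\qquad \Delta_\lambda(y)=\sum_{j\ne0}\frac{\Gamma(1-2\pi\mathrm ij/\lambda)}{2\pi\mathrm ij}\,e^{2\pi\mathrm ijy}.$$
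*Then, with $\gamma_E$ denoting Euler's constant,*
$$\frac K{\eta(n,K)}=y_n+\frac{\gamma_E}\lambda+\frac12+\Delta_\lambda(y_n)+O\Big(\frac{\log^2K}K\Big).\tag{7}$$

*Proof:* Here $\chi=\ell_\theta(f)/(e^\lambda-1)$. If $G$ is a standard Gumbel variable, the sum in (5) is $\sum_{t\ge0}\mathbb P[y_n+G/\lambda>t]$. This equals $\mathbb E\lceil y_n+G/\lambda\rceil$ up to an exponentially small error. For noninteger $x$,
$$\lceil x\rceil=x+\frac12+\sum_{j\ne0}\frac{e^{2\pi\mathrm ijx}}{2\pi\mathrm ij},$$
and the symmetric partial sums of the series are uniformly bounded. Take expectations, using $\mathbb EG=\gamma_E$ and $\mathbb Ee^{\mathrm i\xi G}=\Gamma(1-\mathrm i\xi)$. ∎

Inverting this expansion gives the block size needed for a target rate.

**Corollary 1.2.** *Fix a regular channel and $\beta\in(0,\gamma)$. Evaluate $\theta$, $\lambda$ and $J$ at $a=1/\beta$. Set $\delta=\lambda\max|\Delta_\lambda|/J$ and*
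$$k_n=\frac1J\Big[\log n-\frac12\log\frac{2\pi\psi''(\theta)\log n}{\beta J}+\log\frac{\ell_\theta(f)}{e^\lambda-1}+\gamma_E+\frac\lambda2\Big].$$
*As $n\to\infty$, the smallest $K$ with $\eta(n,K)\ge\beta$ lies between $k_n-\delta-o(1)$ and $k_n+1+\delta+o(1)$.*

*Proof:* By passing to subsequences, it suffices to examine block sizes with $K/\log n\to c\le1/J$.

Regularity gives $\mathbb P[T_i>t\mid\mathcal E]\ge e^{-Ct}$ for a constant $C$, so $\mathbb E[T]$ is at least of order $\log n$. Hence $\eta\to0$ if $c=0$. If $0<c<1/J$, then $\eta\to\mathcal R(c)<\beta$.

If $c=1/J$, put $w=\log n-KJ$, so that $w=J(k_n-K)+O(\log K)$ and $w=o(K)$. The root in Theorem 1 is $1/\beta+w/(\lambda K)+O(w^2/K^2)$. Substituting it in (7) gives
$$\lambda\Big(\frac K\eta-\frac K\beta\Big)=J(k_n-K)(1+o(1))+\lambda\Delta_\lambda(y_n)+o(1).$$
For any fixed $\delta'>\delta$, this is eventually positive if $K\le k_n-\delta'$ and eventually negative if $K\ge k_n+\delta'$. ∎

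## IV. Throughput for Any Number of Receivers

Theorem 1 ties $K$ to $\log n$. For regular channels we remove this restriction.

Such channels have $a_+=\infty$. Let $a_0=1/\psi'(1)<1/\gamma$, and for $a\ge a_0$ define
$$v(a)=\operatorname{sgn}(a-1/\gamma)\sqrt{2J(a)},\qquad B(a)=\frac1\lambda\log\frac{\ell_\theta(f)\,v(a)}{(e^\lambda-1)\sqrt{a\psi''(\theta)}}.\tag{8}$$
The singularity of $B$ at $1/\gamma$ is removable (Lemma 1). Let $g$ be the inverse of the increasing function $v$, extended by $g(x)=a_0$ for $x<v(a_0)$. Put
$$\tau_K(x)=K\,g(x/\sqrt K)+B\big(g(x/\sqrt K)\big).$$
Let $M_n$ be the maximum of $n$ independent standard normal variables. Finally, with $\sigma^2=\psi''(0)$, set
$$\kappa=\frac1{\gamma^2}\sum_{j\ge1}\operatorname{Cov}_\mu(X_{10},X_{1j})=\frac{\sigma^2-\gamma(1-\gamma)}{2\gamma^2}.$$

**Theorem 2.** *For every regular channel there are constants $C$ and $K_1$ such that, for all $K\ge K_1$ and all $n\ge1$,*
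$$\left|\frac K{\eta(n,K)}-\mathbb E\big\lceil\tau_K(M_n)\big\rceil+\frac\kappa n\right|\le C\,\frac{\log^{3/2}K}{\sqrt K}.\tag{9}$$
*If also $\log n\ge\delta K$ for a fixed $\delta>0$, the right side may be replaced by $C_\delta/K$.*

*Proof:* Given in Section VI-B. ∎

The functions $g$ and $B$ depend only on the channel, and the expectation is a one-dimensional integral. The term $\kappa/n$ has a simple source. The receiver that finishes a block has just received a packet, so it does not begin the next block in equilibrium. Its mean head start is $\kappa$ slots, and it is again the slowest with probability about $1/n$.

**Corollary 2.1.** *Let the channel be regular and let $K\to\infty$.*

1. *If $n$ is fixed, then*
$$\frac K\eta=\frac K\gamma+\frac{\sigma\sqrt K}{\gamma^{3/2}}\,\mathbb EM_n+\Big(\frac{\sigma^2}{2\gamma^2}-\frac{\psi'''(0)}{6\gamma\sigma^2}\Big)(\mathbb EM_n^2-1)+\kappa\Big(1-\frac1n\Big)+o(1).\tag{10}$$
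2. *If $n\to\infty$ and $\log n=o(K)$, then $\gamma-\eta\sim\sigma\sqrt{2\gamma\log n/K}$.*
3. *If $K=o(\log n)$, then $\eta\sim\lambda_\infty K/\log n$, where $e^{-\lambda_\infty}$ is the spectral radius of $P_0$.*

*Proof:* By convexity of $J$, $g$ grows at most quadratically. Inverting $J(g(x))=x^2/2$ with the help of (4) gives, on all of $\mathbb R$,
$$g(x)=\frac1\gamma+g_1x+g_2x^2+O(|x|^3),\qquad g_1=\frac\sigma{\gamma^{3/2}},\quad g_2=\frac{\sigma^2}{2\gamma^2}-\frac{\psi'''(0)}{6\gamma\sigma^2}.$$
Lemma 1 also gives $B(g(x))=B(1/\gamma)+O(|x|)$.

For fixed $n$, the Riemann–Lebesgue lemma shows that $\mathbb Ee^{2\pi\mathrm ij\tau_K(M_n)}\to0$ for every integer $j\ne0$. Rounding therefore adds $1/2+o(1)$ to the mean. This proves (10) up to an additive constant that does not depend on $n$. That constant is zero because $\eta(1,K)=\gamma$.

Parts 2 and 3 use $M_n/\sqrt{2\log n}\to1$ in $L^2$. For part 2, combine this with $g(x)=1/\gamma+g_1x+O(x^2)$. For part 3, combine it with $g(x)\sim x^2/(2\lambda_\infty)$ as $x\to\infty$, which holds because $J'(a)\to\lambda_\infty$. ∎

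## V. Examples

### A. Example 1

For a memoryless channel, write $\beta=\mathcal R(K/\log n)$. Then $\ell_\theta(f)=\beta$, $\psi''(\theta)=\beta(1-\beta)$ and $\kappa=0$. Expansion (7) holds with
$$\lambda=\log\frac{1-\beta}{1-\gamma},\qquad y_n=\frac K\beta+\frac1\lambda\log\frac{\beta(1-\gamma)}{(\gamma-\beta)\sqrt{2\pi K(1-\beta)}}.$$

### B. Example 2

For the two-state Gilbert–Elliott channel with $p_{01},p_{10}\in(0,1)$, let $r=1-p_{01}-p_{10}$ and $z=e^\theta$. Then $\rho$ is the larger root of $\rho^2-(1-p_{01}+(1-p_{10})z)\rho+rz=0$, and
$$\ell_\theta(f)=\frac{\gamma z(\rho-r)}{\rho^2-rz},\qquad \sigma^2=\gamma(1-\gamma)\frac{1+r}{1-r},\qquad \kappa=\frac{(1-\gamma)r}{\gamma(1-r)}.$$
For the channel $p_{01}=p_{10}=0.4$ simulated in [1], expansion (10) reads
$$\frac K{\eta(n,K)}=2K+\sqrt{3K}\,\mathbb EM_n+\frac34(\mathbb EM_n^2-1)+\frac14\Big(1-\frac1n\Big)+o(1).$$

## VI. Proofs

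Throughout, $K$ is large. The letters $C$ and $c_0$ denote positive constants that may change from line to line and do not depend on $n$, $K$, $t$ or the initial state.

For a single receiver started in state $s$, write
$$p_s(t,y)=\mathbb P_s[T_1=t,\ Y_{1t}=y],\qquad p_s(t)=\mathbb P_s[T_1=t],\qquad F_s(t)=1-\bar F_s(t)=\mathbb P_s[T_1\le t].$$
Omitting the subscript means averaging over $s\sim\mu$. We have
$$\mathbb E[T\mid\mathcal E]=\sum_{t\ge0}\Big(1-\prod_iF_{\mathcal E_i}(t)\Big).$$
Let $\bar T=\sum_{t\ge0}(1-F(t)^n)$ be the mean block time under independent stationary initial states. We also use the bounded function $\omega(x)=xe^{-x/4}$, $x\ge0$.

The moment generating function of the number of receptions in $t$ slots is $(\Pi_\theta^t\mathbf 1)(s)\le Ce^{t\psi(\theta)}$, locally uniformly in $\theta$. Hence
$$\bar F_s(t)\le Ce^{t\psi(\theta)-\theta K}\ \ (\theta<0),\qquad F_s(t)\le Ce^{t\psi(\theta)-\theta K}\ \ (\theta>0).\tag{11}$$

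### A. Proof of Theorem 1

We use three lemmas, which concern the spectrum, a single receiver, and the steady state. Each is stated in the form that Theorem 2 also requires.

**Lemma 1.**

1. *For every channel, $d<\infty$ and $\psi''>0$. The spectral radius of $\Pi_{\theta+\mathrm i\xi}$ is smaller than $e^{\psi(\theta)}$ unless $\xi\in(2\pi/d)\mathbb Z$.*
2. *For a regular channel, $d=1$. As functions of $z=e^\theta$, the quantities $\rho,h,\ell$ extend analytically to a complex neighborhood of $[0,e]$, on which $\rho$ is a simple and strictly dominant eigenvalue. The functions $\rho$, $h(s)$, $\psi'/z$, $\psi''/z$ and $\ell(f)/z$ are analytic and positive on $[0,e]$.*
3. *For a regular channel, $v$ and $B$ are analytic on $[a_0,\infty)$. On this interval $v'>0$ and*
$$|\lambda|\le C,\quad J''\le Ca^{-2},\quad |B|\le C\log(2a),\quad |B'|+|(\log v')'|\le C/a.\tag{12}$$

*Proof:* 1) Fix a state. By aperiodicity, it lies on closed walks of two consecutive lengths. If all closed walks through it had the same fraction of receptions, that fraction would thus be an integer. This is impossible for a walk that visits every state. Repeating two walks with different fractions, we obtain two closed walks of equal length whose reception counts differ by some $k\ne0$. By (2), $d$ divides $k$.

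The number $\psi''(\theta)$ is the asymptotic variance of $f$ under the exponentially tilted chain, which has the same allowed transitions as $\Pi$. Such a variance vanishes only if $f$ has the same average on all closed walks. So $\psi''>0$.

By Wielandt's theorem [14, Theorem 8.4.5], the spectral radius of $\Pi_{\theta+\mathrm i\xi}$ is at most $e^{\psi(\theta)}$. Equality holds exactly when
$$e^{\mathrm i\xi f(y)}=\alpha\,w(y)/w(s)$$
on all allowed transitions, for some $\alpha$ and $w(\cdot)$ of modulus one. These $\xi$ form a group that contains $2\pi\mathbb Z$ and lies in $(2\pi/k)\mathbb Z$. It therefore equals $(2\pi/d')\mathbb Z$ for some $d'$, and (2) gives $d\mid d'$.

Take $\xi=2\pi/d'$. Then $\alpha^{d'L}=1$ for the length $L$ of any closed walk, so $\alpha^{d'}=1$. Hence $w^{d'}$ is constant, and we may take it to be 1. This is a relation (2) modulo $d'$, so $d'=d$.

2) Let $\mathcal O$ be the set of positive columns of $P_0^m$. Since $P_0$ has no zero row, every higher power has the same pattern of zeros as $P_0^m$. The nonzero eigenvalues of $P_0^m$ are those of its positive $\mathcal O\times\mathcal O$ block. So $P_0$ has a positive eigenvalue that is simple and strictly dominant. The eigenvector equations for $P_0^m$ show that its right eigenvector is positive everywhere and its left eigenvector is positive on $\mathcal O$.

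We have $f=0$ on $\mathcal O$, and no erasure transition leaves $\mathcal O$. By irreducibility, some $o\in\mathcal O$ can be followed by a reception. Thus $o$ lies on closed walks of length $m+1$ with no reception and with one reception, which gives $d=1$. It also follows that $\ell P_1\mathbf 1>0$ and $\rho'(0)=\ell P_1h>0$ at $z=0$.

For $z>0$ the matrix $P_0+zP_1$ is primitive. Perturbation of a simple eigenvalue now gives the analytic extension. The remaining claims follow from part 1 and the identities
$$\psi'=z\rho'/\rho,\qquad \psi''=z(z\rho'/\rho)',\qquad \ell(f)=z\,\ell P_1\mathbf 1/\rho,$$
in which the derivatives on the right are taken in $z$.

3) Since $J$ has a nondegenerate minimum of value zero, $v$ is analytic, with $v'=\lambda/v>0$ and $v'(1/\gamma)=\sqrt{J''(1/\gamma)}$. The argument of the logarithm in (8) is therefore analytic and positive. By (4), it equals 1 at $a=1/\gamma$. Since $\lambda$ has a simple zero there, $B$ is analytic.

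It remains to check (12) for large $a$. By part 2, $z$ is an analytic function of $1/a$ near 0, and $z\asymp1/a$. So $\lambda$ tends to a positive limit, $J\asymp a$ and $J''\asymp a^{-2}$. Moreover, $\lambda B$ equals $\frac12\log J-\log a$ plus an analytic function of $1/a$, and $(\log v')'=J''/\lambda-\lambda/(2J)$. The bounds follow. ∎

**Lemma 2.** *Let $a=t/K$, with $\theta$ as in (3). Uniformly for $a$ in a compact subset of $(a_-,a_+)$,*
$$p_s(t,y)=\frac{e^{-KJ(a)}}{\sqrt{2\pi t\psi''(\theta)}}\Big(d\,I\,h_\theta(s)\ell_\theta(y)f(y)+O(e^\theta/K)\Big),\tag{13}$$
*where $I$ is the indicator of $\phi(y)-\phi(s)\equiv K-bt\pmod d$. For a regular channel, (13) holds uniformly over all $a\ge a_0$.*

*Proof:* Let $P(\zeta)=P_0+\zeta P_1$, $z=e^\theta$ and $\zeta=ze^{\mathrm i\xi}$. Extracting the coefficient of $\zeta^K$ gives
$$p_s(t,y)=\frac1{2\pi}\int_{-\pi}^\pi\zeta^{-K}\big[P(\zeta)^{t-1}\zeta P_1\big](s,y)\,\mathrm d\xi .$$
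By (2), the probability is zero if $I=0$. If $I=1$, the integrand has period $2\pi/d$, so the integral is $d$ times its part over $|\xi|\le\pi/d$.

In both cases of the lemma, $a\ge1$, $az\asymp1$ and $a\psi''(\theta)\asymp1$. For $|\xi|\le\xi_0$, with $\xi_0$ a small constant, the spectral gap gives $P(\zeta)^{t-1}=\rho(\zeta)^{t-1}(h\ell+O(e^{-c_0t}))$. The integrand is therefore
$$z\,e^{-KJ(a)}e^{K\Psi(\xi)}\big(e^{\mathrm i\xi}H(\zeta)+O(e^{-c_0K})\big),\tag{14}$$
where
$$\Psi(\xi)=a\log\frac{\rho(ze^{\mathrm i\xi})}{\rho(z)}-\mathrm i\xi,\qquad H=\frac{h(s)\,(\ell P_1)(y)}\rho .$$
The function $H$ is analytic, and $zH(z)=h_\theta(s)\ell_\theta(y)f(y)$.

We have $\Psi(0)=\Psi'(0)=0$ and $\Psi''(0)=-a\psi''(\theta)$. The third and fourth derivatives of $\Psi$ are $O(az)=O(1)$. For small $\xi_0$, Taylor's formula shows that $e^{K\Psi(\xi)}e^{\mathrm i\xi}H(\zeta)$ equals
$$e^{-Ka\psi''(\theta)\xi^2/2}\big(H(z)+\text{an odd polynomial in }\xi\big)+O\big((\xi^2+K\xi^4+K^2\xi^6)e^{-c_0K\xi^2}\big).$$
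Its integral over $|\xi|\le\xi_0$, divided by $2\pi$, is $(2\pi t\psi''(\theta))^{-1/2}(H(z)+O(1/K))$. This yields (13), provided that the integrand is $O(ze^{-KJ(a)-c_0K})$ for $\xi_0\le|\xi|\le\pi/d$.

For $z$ in a compact subset of $(0,\infty)$, that bound follows from Lemma 1. Indeed, the matrices $P(\zeta)/\rho(z)$ then form a compact family with spectral radii below 1, so their powers decay exponentially and uniformly.

For a regular channel and small $z$, (14) is valid on the whole circle. For $\xi_0\le|\xi|\le\pi$ we then have
$$\operatorname{Re}\Psi(\xi)=az\,\frac{\rho'(0)}{\rho(0)}(\cos\xi-1)+O(az^2)\le-c_0,$$
once $z$ is below a suitable constant. This gives the required bound. ∎

**Lemma 3.** *For any channel and $n\ge K^3$, let $\Sigma=\sum_{t\ge0}\omega(n\bar F(t))$. Then $K/\eta(n,K)$ and $\bar T$ both equal*
$$\sum_{t\ge0}\big(1-e^{-n\bar F(t)}\big)+O\Big(\frac{1+\Sigma}K\Big).$$

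*Proof:* Call a state vector *balanced* if, for each $s$, the fraction of receivers in state $s$ is within $2/K$ of $\mu(s)$.

Apply (11) with $\theta=-1$. For a suitable $t_1=C(K+\log n)$ and every $\mathcal E$, we get $\mathbb P[T>t_1\mid\mathcal E]\le1/n$. The same bound shows that $\mathbb E[T\mid\mathcal E]$ and $\sum_t(1-e^{-n\bar F(t)})$ are $O(t_1)$.

Given $\mathcal E$, the states at a fixed time $t\ge K$ are independent, and their laws are within $Ce^{-c_0K}$ of $\mu$. By Hoeffding's inequality, they are unbalanced with probability at most $Ce^{-2n/K^2}\le Ce^{-2n^{1/3}}$. Since $T\ge K$, a union bound over $K\le t\le t_1$ shows that the next initial state is balanced with probability $1-O(1/n)$. The same is then true under any stationary law. Unbalanced states thus contribute an error $O(t_1/n)=O(1/K)$.

Now let $\mathcal E$ be balanced, and put $x_i=\bar F_{\mathcal E_i}(t)$ and $x=\bar F(t)$. Since $\mu$ is positive, $x_i\le Cx$ and $\sum_ix_i=nx(1+O(1/K))$. Replacing one factor at a time gives
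$$0\le e^{-\sum_ix_i}-\prod_i(1-x_i)\le2e^{-\sum_ix_i}\sum_ix_i^2\le\frac Cn\,\omega(nx).$$
Also $|e^{-\sum_ix_i}-e^{-nx}|\le C\omega(nx)/K$. Summing over $t$ proves the claim for $K/\eta$. Taking every $x_i=x$ proves it for $\bar T$. ∎

*Proof of Theorem 1:* Here $a$ stays in a compact subset of $(1/\gamma,a_+)$, so $\lambda\asymp1$. Constants may depend on $c$.

We first check that $\chi\asymp1$. Given $k$, choose a path that ends with a reception and whose reception count is congruent to $k$ modulo $d$. By (2), its endpoints and its length $j$ give a positive term of $\chi(k)$. Periodicity in $k$ and continuity in $\theta$ make the bounds uniform.

Set $N(t)=\chi(K-bt)e^{-\lambda(t-x_n)}$ and $r=\lceil3\lambda^{-1}\log K\rceil$. Since $\log n=K(\theta+\lambda a)$, (11) gives
$$n\bar F(t)\le C\sqrt K\,e^{-\lambda(t-x_n)}\quad\text{for all }t.\tag{15}$$
For $|t-x_n|\le2r$, (4) gives
$$KJ(t/K)=\log n+\lambda(t-Ka)+O(K^{-1}\log^2K).$$
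The other smooth factors in (13) change by a relative amount $O(K^{-1}\log K)$ when $t/K$ is replaced by $a$. Average (13) over $s$, sum it over $y$ and the times $t+1,\dots,t+r$, and bound $\bar F(t+r)$ by (15). The result is
$$n\bar F(t)=N(t)\big(1+O(K^{-1}\log^2K)\big)\quad\text{for }|t-x_n|\le r.\tag{16}$$

Over $t>x_n+r$, both $N(t)$ and $n\bar F(t)$ have sum $O(K^{-5/2})$. For the $O(K)$ times $t<x_n-r$, both are at least $c_0K^3$, by (16) and the monotonicity of $\bar F$. These two ranges are negligible.

In the remaining range, $N(t)\asymp e^{-\lambda(t-x_n)}$, so $\sum_t\omega(N(t))$ and $\Sigma$ are bounded. There, (16) gives
$$|e^{-n\bar F(t)}-e^{-N(t)}|\le C\,\omega(N(t))\,K^{-1}\log^2K.$$
Lemma 3 now yields (5). Since $\chi\asymp1$, the sum in (5) is $x_n+O(1)$. Taking reciprocals gives (6). ∎

### B. Proof of Theorem 2

The channel is now regular. Put
$$\varepsilon=\sqrt{\log K/K},\qquad t_\pm=\lfloor K/\gamma\pm LK\varepsilon\rfloor,\qquad W=\lceil\tau_K(Z)\rceil,$$
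where $Z$ is standard normal. The error allowed in (9) is $O(K\varepsilon^3)$. By (12), $\tau_K$ is nondecreasing for large $K$. Thus $\lceil\tau_K(M_n)\rceil$ is distributed as the maximum of $n$ independent copies of $W$.

We fix $L$ so large that, for every $s$,
$$F_s(t_-)+\sum_{t\ge t_+-1}\bar F_s(t)+\mathbb P[W\le t_-]\le K^{-10}.\tag{17}$$
For the first two terms, use (11) with $\theta=\pm\varepsilon$ and $\psi(\theta)=\gamma\theta+O(\theta^2)$. For the third, note that $W\le t_-$ forces $Z\le-c_0L\sqrt{\log K}$.

For $t\ge t_-$ and $a=t/K$, Lemmas 1 and 2 give
$$p(t)=\frac{\ell_\theta(f)\,e^{-KJ(a)}}{\sqrt{2\pi t\psi''(\theta)}}\big(1+O(1/K)\big),\tag{18}$$
$$\frac{p_s(t)}{p(t)}=h_\theta(s)+O(1/K),\qquad\frac{p(t+1)}{p(t)}=e^{-\lambda}+O(1/K).\tag{19}$$

The next lemma evaluates $\bar T$. The one after it compares $\bar T$ with the steady state for the values of $n$ that Lemma 3 leaves out.

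**Lemma 4.** *Let $\Sigma'=\sum_{t\ge t_-}\omega(n\bar F(t))$. For all $n\ge1$,*
$$\bar T=\mathbb E\lceil\tau_K(M_n)\rceil+O\Big(\frac{1+\Sigma'}K\Big),\qquad\Sigma'\le CK\varepsilon.$$
*If $\log n\ge\delta K$, then $\Sigma'\le C_\delta$.*

*Proof:* On $(Ka_0,\infty)$, the variable $V=Kg(Z/\sqrt K)$ has density
$$q(x)=(2\pi K)^{-1/2}\,v'(x/K)\,e^{-KJ(x/K)}.$$
Let $t\ge t_-$ and $a=t/K$. The event $W=t$ means that $V+B(V/K)\in(t-1,t]$. By (12), this says that $V$ lies in an interval whose endpoints are
$$t-1-B(a)+O(1/K)\quad\text{and}\quad t-B(a)+O(1/K).$$
Again by (12), $q(t+x)=q(t)e^{-\lambda x}(1+O(1/K))$ for $|x|\le C\log(2a)$. Integrating, we get
$$\mathbb P[W=t]=q(t)\,e^{\lambda B(a)}\,\frac{e^\lambda-1}\lambda\,\big(1+O(1/K)\big)=p(t)\big(1+O(1/K)\big).$$
The last step uses $v'=\lambda/v$, (8) and (18), with the values at $\lambda=0$ given by continuity.

Hence $x'=\mathbb P[W>t]$ and $x=\bar F(t)$ satisfy $x'=x(1+O(1/K))$ for $t\ge t_-$. It follows that
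$$|(1-x)^n-(1-x')^n|\le\frac CK\,nx\,(1-x/2)^{n-1}\le\frac CK\,\omega(nx).$$
Summing over $t\ge t_-$, and using (17) for $t<t_-$, proves the first claim.

The times $t_-\le t\le t_+$ contribute $O(K\varepsilon)$ to $\Sigma'$. For $t\ge t_+$ we have $\lambda\ge c_0\varepsilon$, so (19) implies $\bar F(t+1)\le e^{-c_0\varepsilon}\bar F(t)$. Each interval $[2^j,2^{j+1}]$ therefore contains $n\bar F(t)$ for only $O(1/\varepsilon)$ of these times. The suprema of $\omega$ on these intervals are summable over $j\in\mathbb Z$. So these times contribute $O(1/\varepsilon)$, which is $O(K\varepsilon)$.

If $\log n\ge\delta K$, choose $a_1>1/\gamma$ with $J(a_1)=\delta/2$. For $t\le Ka_1$ and large $K$, (18) gives
$$n\bar F(t)\ge n\,p(\lfloor Ka_1\rfloor+1)\ge e^{\delta K/3},$$
so these terms are negligible. For $t>Ka_1$, $\lambda$ is bounded away from zero, and the dyadic argument gives a bounded sum. ∎

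**Lemma 5.** *For $1\le n<K^3$,*
$$K/\eta(n,K)=\bar T-\kappa/n+O(K\varepsilon^3).$$

*Proof:* Define
$$u=-\frac1\gamma\sum_{j\ge1}(\Pi^jf-\gamma\mathbf 1),\qquad U(\mathcal E)=\frac1n\sum_iu(\mathcal E_i).$$
Then $\mu(u)=0$ and $\mu(fu)/\gamma=-\kappa$. Differentiating $\Pi_\theta h_\theta=e^{\psi(\theta)}h_\theta$ at $\theta=0$, and using $\lambda=-\gamma\theta+O(\theta^2)$, we get $h_\theta=\mathbf 1+\lambda u+O(\lambda^2)$.

*Step 1: the effect of a given initial state.* For $t_-<t\le t_+$ we have $\lambda=O(\varepsilon)$. Since $1/K\le\varepsilon^2$, (19) gives
$$p_s(t)=p(t)+u(s)\big(p(t-1)-p(t)\big)+O\big(\varepsilon^2p(t)\big).$$
Sum this over the times in $(t,t_+]$ and use (17):
$$\bar F_s(t)=\bar F(t)+u(s)p(t)+O\big(\varepsilon^2\bar F(t)+K^{-10}\big).\tag{20}$$
By (19), $p(t+j)\ge c_0p(t)$ for $1\le j\le1/\varepsilon$. Therefore $p(t)\le C\varepsilon\bar F(t)$.

Fix such a $t$ and put $D_i=F(t)-F_{\mathcal E_i}(t)$, so that $|D_i|\le C(\varepsilon\bar F(t)+K^{-10})$. Expand $\prod_i(F(t)-D_i)$ to first order in the $D_i$. Along the segment of expansion, every factor lies between $0$ and $1-\bar F(t)/2+CK^{-10}$. Since $n<K^3$, the remainder is at most
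$$Cn^2\big(\varepsilon^2\bar F(t)^2+K^{-20}\big)e^{-n\bar F(t)/2}=O(\varepsilon^2).$$
The error in (20) also contributes $O(\varepsilon^2)$ to the linear term, because $n\bar FF^{n-1}\le1$. Thus
$$\prod_iF_{\mathcal E_i}(t)=F(t)^n-U(\mathcal E)\,np(t)F(t)^{n-1}+O(\varepsilon^2).$$
The same expansion with every $D_i=p(t)$ gives
$$np(t)F(t)^{n-1}=F(t)^n-F(t-1)^n+O(\varepsilon^2).$$

Now sum over the $O(K\varepsilon)$ times in $(t_-,t_+]$. By (17), the differences telescope to $1-O(K^{-7})$, and the times outside this range contribute an error $O(K^{-7})$. For every $\mathcal E$ we obtain
$$\mathbb E[T\mid\mathcal E]=\bar T+U(\mathcal E)+O(K\varepsilon^3).\tag{21}$$

*Step 2: the state left to the next block.* Fix $\mathcal E$, and take all probabilities conditionally on it. Let $T_i'=\max_{j\ne i}T_j$, with $T_1'=0$ if $n=1$. This variable is independent of channel $i$. With $s=\mathcal E_i$, the Markov property gives
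$$\mathbb E[u(Y_{iT})\mid T_i'=r]=\sum_{t\ge r}\sum_yp_s(t,y)u(y)+\sum_{t<r}\sum_yp_s(t,y)(\Pi^{r-t}u)(y).$$

By (13) and (17), $\max_tp_s(t)=O(K^{-1/2})$. Since $\mu(u)=0$, the vectors $\Pi^ju$ decay geometrically in $j$. The second sum is therefore $O(K^{-1/2})$.

For $t_-<t\le t_+$ we have $\ell_\theta=\mu+O(\varepsilon)$, so (13) gives
$$p_s(t,y)=p_s(t)\big(\mu(y)f(y)/\gamma+O(\varepsilon)\big).$$
With (17), this shows that the first sum is $-\kappa\,\mathbb P[T_i\ge r]+O(\varepsilon)$. Hence
$$\mathbb E[u(Y_{iT})]=-\kappa\,\mathbb P[T_i\ge T_i']+O(\varepsilon).$$

At least one receiver has $T_i\ge T_i'$, and at most one has $T_i>T_i'$. By independence, $\mathbb P[T_i=T_i']=O(K^{-1/2})$. Therefore
$$\frac1n\sum_i\mathbb P[T_i\ge T_i']=\frac1n+O(K^{-1/2}).$$
So, from any initial state, the value of $U$ at the start of the next block has mean $-\kappa/n+O(\varepsilon)$. The same holds under any stationary law. Averaging (21) and using (1) completes the proof. ∎

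*Proof of Theorem 2:* For $n<K^3$, (9) follows from Lemmas 4 and 5.

For $n\ge K^3$, (17) gives $n\bar F(t)\ge n/2$ for $t<t_-$, so $\Sigma\le\Sigma'+1$. Also $\kappa/n=O(K^{-3})$. Lemmas 3 and 4 then bound the left side of (9) by $C(1+\Sigma')/K$. This is $O(\varepsilon)$, which proves (9).

Finally, $\log n\ge\delta K$ implies $n\ge K^3$ for large $K$, and the same bound is then $C_\delta/K$. The finitely many remaining values of $K$ are covered by (9) after enlarging $C_\delta$. ∎

## VII. Conclusion

We have determined the steady-state block time of ideal rateless broadcast over independent Markov erasure channels up to a vanishing number of slots. For $K/\log n\to c\in(c_*,\infty)$, the result covers every ergodic finite-state channel. It adds logarithmic, constant and periodic terms to the limit of Yang and Shroff. For regular channels and large $K$, a single formula holds for every number of receivers and accounts for the memory carried between blocks.

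We have not evaluated the error constants numerically. For channels that are not regular, we do not treat scalings outside the range of Theorem 1.
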